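# An All-or-Nothing Threshold for Overlapping Group Lasso Screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safe screening rule can remove only groups that are exactly zero in the solution, so screening for overlapping group lasso presumes that many such groups exist. We determine when they do, for sliding windows of length $K\gg\log J$ over $J$ independent Gaussian features. Below an explicit sample size $N_c$, whose leading constant is $\pi^2/24$, the whole regularization path is all-or-nothing: at every $\lambda$, either the solution is zero or none of its groups is. This happens even when the estimator attains the parametric rate. For a sparse signal and $N\ge N_c$ samples, the sparsest nonzero solution has $J^{o(1)}\max(K,J^{N_c/N})$ nonzero groups. We give a safe rule that runs in nearly linear time and attains this count. We also locate the transition for image patches, up to constant factors.

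## 1 Introduction

We study how much screening can achieve in the overlapping group lasso problem

$$
\min_{\beta}\ \tfrac12\|y-X\beta\|^2+\lambda\,\Omega(\beta),\qquad \Omega(\beta)=\sum_{g\in\mathcal G}\|\beta_g\|, \tag{1.1}
$$

where $X\in\mathbb R^{N\times J}$ holds $N$ samples of $J$ features and $y\in\mathbb R^N$ is the response. Our groups have equal size, so the usual size weight is absorbed into $\lambda$. The zeros of (1.1) generically form a union of groups (Jenatton, Audibert and Bach, 2011). The latent group lasso of Jacob et al. (2009) is a different penalty and is not treated here.

Safe rules certify zeros before a solver has converged (El Ghaoui et al., 2012; Wang et al., 2015; Ndiaye et al., 2017). Lee and Xing (2014) extended them to overlapping groups by testing each group together with the groups it contains. Wang and Ye (2015) treated trees. Recently, Bai et al. (2026) constructed certificates that share each feature's correlation among the zero groups containing it. These papers give sufficient conditions for a zero and measure their effectiveness by experiment. They leave open how many zeros there are to find.

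For disjoint groups, some solution has at most $N$ nonzero groups, by Carathéodory's theorem. Sharp thresholds for support recovery and false discoveries are known for lasso (Wainwright, 2009; Su et al., 2017). For overlapping groups, there are sufficient conditions for support recovery (Jenatton, Audibert and Bach, 2011) and estimation bounds (Qi and Li, 2024). Chen and Selesnick (2014) observed numerically that denoising with fully overlapping groups produces no zeros until $\lambda$ is large. We know of no earlier sharp threshold for the existence of zero groups.

The key idea is to examine the edge of a run of zeros. Inside the run, $K$ zero windows share each feature's correlation with the residual. The first feature of the run belongs to only one zero window, the second to two, and so on. A run can therefore begin only where the correlations are unusually small. If no such place exists, one nonzero coefficient forces every group to be nonzero. The mechanism resembles metastability in bootstrap percolation (Holroyd, 2003), although we use no result from that theory.

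Our contributions are the following.

1. We compute the probability of an edge at the exponential scale (Theorem 1). From it we obtain the number of nonzero groups along the path, up to a factor $J^{o(1)}$ (Theorem 3).
2. We give a safe rule that attains this limit (Theorems 2 and 3).
3. We prove a sharp sample-size threshold for the existence of a sparse nonzero solution (Theorem 4). For $s$ coefficients of equal magnitude filling whole windows, it has order $sK/\log J$, whereas estimation needs only order $s$.
4. We show that for patches of side $K$ in two or more dimensions the transition occurs at order $sK$ (Theorem 5).

**Notation.** Features are indexed by the torus $(\mathbb Z/n\mathbb Z)^d$, so $J=n^d$. The groups are the $J$ translates of $\{0,\dots,K-1\}^d$. They have size $k=K^d$, and $n\ge3K$. For $d=1$ we call them windows. The entries of $X$ are independent $N(0,1)$, its columns are $x_j$, and

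$$y=X\beta^0+\sigma\xi,\qquad \xi\sim N(0,I_N)\text{ independent of }X,\qquad \tau^2=\|\beta^0\|^2+\sigma^2>0 .$$

All model parameters except $d$ may depend on $J$, and "w.h.p." means with probability tending to one as $J\to\infty$. We write $\beta^*$ for any minimizer of (1.1) and $A(\lambda)$ for its number of nonzero groups. No safe rule can keep fewer than $A(\lambda)$ groups. The vector $\beta_I$ is $\beta$ restricted to $I$, padded with zeros when needed. Finally, $\kappa=\pi^2/24$.

## 2 Background: Screening via Dual Projections

Let $\theta^*=\theta^*(\lambda)=(y-X\beta^*)/\lambda$. The KKT conditions are

$$
X^T\theta^*=\sum_g w^g,\qquad \operatorname{supp}w^g\subseteq g,\qquad \|w^g\|\le1,\qquad w^g=\frac{\beta^*_g}{\|\beta^*_g\|}\ \text{ if }\beta^*_g\ne0. \tag{2.1}
$$

In particular, $\langle X^T\theta^*,\beta^*\rangle=\Omega(\beta^*)$. For a set $I$ of features, define

$$F_I=\{\theta:\ \langle X^T\theta,\beta\rangle\le\Omega(\beta)\text{ for all }\beta\text{ supported in }I\}.$$

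This closed convex set contains $0$ and depends only on $X_I$. We always have $\theta^*\in F_I$. If some minimizer is supported in $I$, then $\theta^*$ is the projection $P_{F_I}(y/\lambda)$.

The solution is nonzero exactly when $\lambda<\lambda_{\max}=\Omega^*(X^Ty)$, where $\Omega^*$ is the dual norm. The norm $\|\theta^*\|$ increases as $\lambda$ decreases (Lemma 1), so

$$\|y\|/\lambda_{\max}\le\|\theta^*(\lambda)\|\le\|y\|/\lambda\qquad(\lambda\le\lambda_{\max}). \tag{2.2}$$

Splitting each coordinate equally among its $k$ groups gives

$$\Omega^*(z)\le\max_g\|z_g\|/k. \tag{2.3}$$

Dual polytope projection and gap-safe methods provide a ball of center $\theta_0$ and radius $\rho$ that contains $\theta^*$. Then $c_j=|x_j^T\theta_0|+\rho\|x_j\|$ satisfies

$$|x_j^T\theta^*|\le c_j\le|x_j^T\theta^*|+2\rho\|x_j\|.$$

Our rule takes such upper bounds as input.

## 3 Screening Sliding Windows

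In this section $d=1$ and $K/\log J\to\infty$. We set

$$m=\big\lceil\min\{\log^2J,\sqrt{K\log J}\}\big\rceil,$$

so that $\log J\ll m\ll K$. An *$m$-arc* is a set of $m$ consecutive features. We derive a necessary condition at the edge of a zero run in §3.1, turn it into a rule in §3.2, and show that the two match in §3.3.

### 3.1 Screening Condition at an Edge

Call position $a$ an *edge* if $\beta^*_{a-1}\ne0$ and the window starting at $a$ is zero. If $0<A(\lambda)<J$, an edge exists.

Let $a$ be an edge and $W=\{a,\dots,a+m-1\}$. Since $\beta^*_W=0$, nonzero windows contribute nothing to (2.1) on $W$. A zero window that meets $W$ cannot contain $a-1$, so it starts in $W$. Hence

$$
X_W^T\theta^*\in\mathcal C_m:=\Big\{\sum_{i=1}^m w^i:\ \operatorname{supp}w^i\subseteq\{i,\dots,m\},\ \|w^i\|\le1\Big\}. \tag{3.1}
$$

Thus windows, none of which contains another, become nested at an edge.

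The set $\mathcal C_m$ is convex, contains the unit ball, and is closed under decreasing the absolute values of coordinates. Membership is decided by the recursion for nested groups (Jenatton, Mairal, Obozinski and Bach, 2011). Set

$$r_{m+1}=0,\qquad r_i=\Big(\sqrt{r_{i+1}^2+z_i^2}-\gamma\Big)_+ . \tag{3.2}$$

By induction, $r_i$ is the distance from $(z_i,\dots,z_m)$ to the sum of the last $m-i+1$ balls, each scaled by $\gamma$. So $z\in\gamma\,\mathcal C_m$ exactly when $r_1=0$.

**Theorem 1.** *Let $\zeta\sim N(0,I_m)$, where in this statement $m$ is arbitrary. As $T\to\infty$,*

$$\log P(T\zeta\in\mathcal C_m)\ge-(\kappa+o(1))T^2$$

*uniformly in $m$. If $m/T^2\to\infty$, then $\log P(T\zeta\in\mathcal C_m)=-(\kappa+o(1))T^2$.*

*Proof.* See Appendix B. ∎

### 3.2 Screening Rule for Sliding Windows

Fix $\eta\in(0,1/4)$ and bounds $c_j\ge|x_j^T\theta^*|$. We call an $m$-arc $W$

- *quiet* if $\|c_W\|\le\eta m/3$;
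- a *left anchor* if $c_W\in(1-\eta)\mathcal C_m$;
- a *right anchor* if the reversed vector lies in $(1-\eta)\mathcal C_m$.

The next theorem holds for all data. In the middle of a run, its proof uses the equal split that also underlies the certificate of Bai et al. (2026).

**Theorem 2.** *Let $Z=\{a,\dots,a'\}$, read modulo $J$, with $3K\le a'-a+1<J+K$. Suppose that all its $m$-arcs are quiet, the first is a left anchor, and the last is a right anchor. Then $\beta^*_Z=0$.*

*Proof.* Let $\mathcal Z$ consist of the distinct windows starting at $a,\dots,a'-K+1$. We distribute $c$ among them.

The two anchors distribute the first and last $m$ entries among the first and last $m$ windows. Each of these $2m$ windows receives a nonnegative vector of norm at most $1-\eta$.

Every other position $j$ lies in $\min(j-a+1,\,a'-j+1,\,K)$ windows of $\mathcal Z$. Split $c_j$ equally among them, and put $B=\eta^2m^2/9$. A window is covered by at most $2K/m$ quiet arcs. Summing also over blocks of length $m$ from either end of $Z$, we find that the squared norm a window receives in this step is at most

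$$\frac{2K}{m}\cdot\frac{B}{K^2}+2\sum_{l\ge1}\frac{B}{(lm)^2}\le\Big(2+\frac{\pi^2}{3}\Big)\frac B{m^2}<\eta^2 .$$

We have obtained nonnegative vectors $v^g$, supported on $g\in\mathcal Z$, with $\|v^g\|<1$ and $\sum_g v^g\ge c$ on $Z$. Therefore

$$\Omega(\beta^*_{Z^c})+\sum_{g\in\mathcal Z}\|\beta^*_g\|\le\Omega(\beta^*)=\langle X^T\theta^*,\beta^*\rangle\le\Omega(\beta^*_{Z^c})+\sum_{g\in\mathcal Z}\|v^g\|\,\|\beta^*_g\|.$$

This forces $\beta_g^*=0$ for every $g\in\mathcal Z$. ∎

> **Algorithm 1: Screening by anchors**
>
> **Input:** bounds $c$ and slack $\eta$.
>
> 1. Mark the quiet arcs and, using (3.2), the left and right anchors.
> 2. If every $m$-arc is quiet, discard all features.
> 3. Otherwise, in each maximal run of consecutive quiet arcs, find the first left anchor and the last right anchor. If they occur in this order and span at least $3K$ features, discard that span.
>
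> **Output:** the windows not contained in the discarded set.

Step 2 is safe because (2.3) then gives $\Omega^*(X^T\theta^*)<1$. Given $c$, the algorithm takes $O(J\log^2J)$ operations.

### 3.3 Number of Groups That Survive Screening

The governing quantity is

$$\alpha(\lambda)=\frac{\pi^2}{24}\,\frac{\|\theta^*(\lambda)\|^2}{\log J}.$$

**Theorem 3.** *Fix $\varepsilon>0$. The following statements hold w.h.p., simultaneously for all the stated values of $\lambda$.*

*(a) For arbitrary $N$, $\beta^0$ and $\sigma$, every $\lambda<\lambda_{\max}$ with $\alpha(\lambda)\ge1+\varepsilon$ has $A(\lambda)=J$.*

*(b) Suppose that $J^{o(1)}$ windows cover the support of $\beta^0$. Then every $\lambda<\lambda_{\max}$ has $A(\lambda)\ge J^{\min(\alpha(\lambda),1)-\varepsilon}$.*

*(c) Suppose in addition that $\log N=O(\log J)$, and fix $\eta$ small enough in terms of $\varepsilon$. For every $\lambda\in[\lambda_{\max}/J,\lambda_{\max})$ and every input with $0\le c_j-|x_j^T\theta^*|\le\eta/\sqrt m$, Algorithm 1 keeps at most $J^{\varepsilon}(K+J^{\alpha(\lambda)})$ windows.*

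*Proof.* See Appendix C. ∎

A nonzero solution has at least $K$ nonzero windows. Under the assumptions of (c), we therefore have, uniformly over that range of $\lambda$,

$$\log A(\lambda)=\max\Big\{\log K,\ \min\Big\{\frac{\pi^2}{24}\|\theta^*(\lambda)\|^2,\ \log J\Big\}\Big\}+o_P(\log J).$$

Algorithm 1 matches this exponent to any prescribed accuracy.

**Remark.** Suppose that $\sigma>0$ and $\lambda$ is fixed. Then $A(\lambda)=J$ almost surely means that no coefficient is zero. Indeed, if $\beta_j^*=0$ and all groups containing $j$ are nonzero, then (2.1) gives $x_j^T\theta^*=0$. In that case $\theta^*$ equals a nonzero vector determined by $y$ and the other columns, and given these, $x_j$ has a density.

## 4 Screening under Different Settings

We now express the results in terms of sample size. For every $d$, provided $k/\log J\to\infty$,

$$\frac{\lambda_{\max}}{\|y\|}=\frac{\sqrt N\,\Omega^*(\beta^0)}{\tau}+O_P(k^{-1/2}). \tag{4.1}$$

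To see this, condition on $y$. Then $X^Ty/\|y\|$ is Gaussian with mean $\|y\|\beta^0/\tau^2$ and covariance at most $I$. By (2.3), its centered part has dual norm at most $2/\sqrt k$ w.h.p. Moreover, $\|y\|/\tau=\sqrt N+O_P(1)$ and $\Omega^*(\beta^0)\le\tau/k$.

Our running example is a *flat signal*: $\beta^0$ has entries of equal magnitude on $b$ disjoint groups and vanishes elsewhere, and $\sigma\asymp\|\beta^0\|$. Write $s=bk$. By (2.3) and the bound $\Omega^*(\beta^0)\ge\|\beta^0\|^2/\Omega(\beta^0)$, a flat signal has $\tau^2/\Omega^*(\beta^0)^2\asymp sk$.

### 4.1 Different Sample Sizes

For $d=1$, define

$$N_c=\frac{\pi^2}{24}\cdot\frac{\|\beta^0\|^2+\sigma^2}{\Omega^*(\beta^0)^2\,\log J},$$

with $N_c=\infty$ if $\beta^0=0$.

**Theorem 4.** *Let $d=1$ and $K/\log J\to\infty$, and fix $\varepsilon>0$.*

*(a) If $N\le(1-\varepsilon)N_c$, then w.h.p. $A(\lambda)=J$ for every $\lambda\in(0,\lambda_{\max})$.*

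*(b) If $N\ge N_c$ and the assumptions of Theorem 3(c) hold, then*

$$\min_{0<\lambda<\lambda_{\max}}A(\lambda)=J^{o_P(1)}\max\{K,\ J^{N_c/N}\}.$$

*For each fixed $t\in(0,1)$, Algorithm 1 at $\lambda=t\lambda_{\max}$ keeps at most $J^\varepsilon(K+J^{N_c/(t^2N)})$ windows w.h.p.*

*Proof.* Equation (4.1) gives $\alpha(\lambda_{\max})^{-1/2}=\sqrt{N/N_c}+o_P(1)$. By (2.2),

$$\alpha(\lambda_{\max})\le\alpha(t\lambda_{\max})\le t^{-2}\alpha(\lambda_{\max}).$$

Apply Theorem 3. For the upper bound on the minimum, take $t$ close to $1$. ∎

Every signal has $N_c\ge\kappa K^2/\log J$, and a flat signal has $N_c\asymp sK/\log J$. Estimation requires far fewer samples, as the following standard bound shows.

**Proposition 1.** *Let $k/\log J\to\infty$ and $\sigma>0$, and suppose that $b$ groups cover the support of $\beta^0$. There is $C=C(d)$ such that, if $N\ge Cbk$ and $\lambda=8\sigma\sqrt{N/k}$, then $\|\beta^*-\beta^0\|^2\le C\sigma^2bk/N$ w.h.p.*

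*Proof.* See Appendix D. ∎

Consider a flat signal with $s\ll N\ll sK/\log J$. The estimator is consistent at the parametric rate, yet no nonzero point of its path has a zero group. Safe screening can then discard no group at any $\lambda<\lambda_{\max}$, however much computation it uses.

### 4.2 Different Rules and Penalties

Since no group contains another, the rule of Lee and Xing (2014) reduces here to the group-wise test. That test discards $g$ only if $\|X_g^T\theta^*\|<1$, in which case $\beta_g^*=0$.

Apply Lemma 2 of Appendix A with $W=g$, $Q=u^2=k$, all $\mu_i$ equal to a large constant $\mu$, and $T^2=\mu/k$. A union bound shows that w.h.p. the test discards nothing whenever $\|\theta^*\|^2\ge\mu/k$. For $d=1$, (2.2) and (4.1) then show that it needs $N\gtrsim N_cK\log J$ to discard any window below $\lambda_{\max}$. Algorithm 1 needs only $N\asymp N_c$.

Lee and Xing also use the sparse overlapping penalty with equal tuning parameters. In our normalization it is $\Omega+K^{-1/2}\|\cdot\|_1$. Theorems 3(a) and 4(a) remain valid for it, with $A$ counting windows and $N_c$ defined through the new dual norm. Indeed, (2.3) and Lemma 2 are unaffected, and the set in (3.1) grows only to

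$$\mathcal C_m+K^{-1/2}[-1,1]^m\subseteq\big(1+\sqrt{m/K}\big)\,\mathcal C_m=(1+o(1))\,\mathcal C_m.$$

### 4.3 Different Group Structures

For patches, the boundary of the zero set is a surface, and the threshold changes.

**Theorem 5.** *Let $d\ge2$ and $K^{d-1}/\log J\to\infty$, and fix $\delta\in(0,1/3]$. There is $C=C(d,\delta)$ such that the following hold w.h.p.*

*(a) For every $\lambda$ with $\|\theta^*\|^2\ge CK^{d-1}$, either $A(\lambda)=J$ or every group contains at most $\delta k$ nonzero coefficients.*

*(b) Suppose that $\beta^0$ is supported in a box $I$ with sides at most $n-2K$. For every $\lambda$ with $\|\theta^*\|^2\le K^{d-1}/(72d)$, the solution vanishes outside $I$.*

*Proof.* See Appendix D. ∎

For a flat signal, (2.2) and (4.1) place the transition at $N\asymp sK$. When $N$ is below a small multiple of $sK$, no point of the path can select more than a $\delta$ fraction of one patch without making every patch nonzero. When $N$ is above a large multiple, the solution at $\lambda_{\max}/2$ stays inside $I$.

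## 5 Conclusion

For fully overlapping windows, a rare event at the edge of a zero run determines how many groups can be screened. This gives a sharp threshold below which safe screening is impossible, and a fast rule with the optimal exponent above it.

The results are asymptotic and concern exact zeros. The spurious coefficients can be very small, so rules that accept an error may still be useful. We have assumed independent Gaussian features and included every translate of a group, so the results do not cover the lightly overlapping groups in the experiments of Lee and Xing (2014). Correlated designs and the sharp constant for $d\ge2$ remain open.

## Appendix A: The Dual Path

We use two standard facts (Vershynin, 2018). By the Sudakov–Fernique inequality, a centered Gaussian process with smaller increment variances has a smaller expected supremum. By Gaussian concentration, a $\delta$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u\delta$ with probability at most $e^{-u^2/2}$.

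Part (a) below is a variational-inequality argument of the kind used by Liu et al. (2014).

**Lemma 1.** *Let $D\ni0$ be closed and convex. Put $\theta(\lambda)=P_D(y/\lambda)$ and $\theta(\infty)=0$.*

*(a) If $\lambda'<\lambda$, then $\|\theta(\lambda')-\theta(\lambda)\|^2\le\|\theta(\lambda')\|^2-\|\theta(\lambda)\|^2$.*

*(b) Let $\Gamma$ be a subset of this path on which $\|\theta\|^2$ varies by at most $\delta^2$, and let $\theta_0\in\Gamma$. If $G$ is a standard Gaussian matrix with at most $m$ rows and $u\ge\sqrt m$, then*

$$P\Big(\sup_{\theta\in\Gamma}\|G(\theta-\theta_0)\|>3u\delta\Big)\le e^{-u^2/2}.$$

*Proof.* (a) The case $\lambda=\infty$ is immediate. Otherwise write $\theta=\theta(\lambda)$, $\theta'=\theta(\lambda')$ and $\Delta=\theta'-\theta$. The projection inequalities give

$$\lambda\langle\theta,\Delta\rangle\ge\langle y,\Delta\rangle\ge\lambda'\langle\theta',\Delta\rangle.$$

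Hence $(\lambda-\lambda')\langle\theta,\Delta\rangle\ge\lambda'\|\Delta\|^2$. So $\langle\theta,\Delta\rangle\ge0$, which is the claim.

(b) For unit vectors $v$, the process $v^TG(\theta-\theta_0)$ has increment variance

$$\|\theta-\theta'\|^2+\langle\theta-\theta_0,\theta'-\theta_0\rangle\|v-v'\|^2\le\big|\|\theta\|^2-\|\theta'\|^2\big|+\delta^2\|v-v'\|^2.$$

The right side is the increment variance of $B(\|\theta\|^2)+\delta\langle\zeta,v\rangle$, where $B$ is Brownian motion and $\zeta$ is an independent standard Gaussian vector. The expected supremum is therefore at most $\delta(1+\sqrt m)$. The supremum is $\delta$-Lipschitz in $G$, so concentration completes the proof. ∎

The next lemma controls the whole path at once, even where the true signal is nonzero.

**Lemma 2.** *Let $W=\{j_1,\dots,j_m\}$ be any fixed set of $m\ge5$ features. Let $\mu_1\ge\dots\ge\mu_m>0$ with $\mu_5\ge1$, let $Q,T>0$, and let $u\ge\sqrt m$. The probability that, for some $\lambda>0$,*

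$$\beta^*_W=0,\qquad\|\theta^*\|\ge T,\qquad\sum_i\mu_i(x_{j_i}^T\theta^*)^2\le QT^2$$

*is at most an absolute constant times*

$$u^2\mu_1\Big[e^{-u^2/2}+e^{(\sqrt Q+1)^2}\prod_{i=2}^m(1+2\mu_i)^{-1/2}\Big]. \tag{A.1}$$

*Proof.* Choose a unit vector $v\in\mathbb R^W$ with $\beta_W^0\in\mathbb Rv$. Condition on $X_{W^c}$, $X_Wv$ and $\xi$. This fixes $y$ and the path $\theta(\lambda)=P_{F_{W^c}}(y/\lambda)$, which equals $\theta^*$ whenever $\beta_W^*=0$.

Let $M=\operatorname{diag}(\mu_i)$, and define the seminorm $|z|_v=\min_t\|M^{1/2}(z+tv)\|$. It ignores the component along $v$. Conditionally, the process $|X_W^T\theta|_v$ therefore has the law of $|G\theta|_v$ for a standard Gaussian matrix $G$.

The matrix of the quadratic form $|z|_v^2$ is $M$ minus a positive semidefinite matrix of rank one. Eigenvalue interlacing and Chernoff's bound give

$$P(|\zeta|_v\le t)\le e^{t^2}\prod_{i\ge2}(1+2\mu_i)^{-1/2},\qquad\zeta\sim N(0,I_m).$$

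First consider $T\le\|\theta\|\le2T$. Cut this part of the path into at most $28u^2\mu_1$ pieces as in Lemma 1(b), with $\delta=T/(3u\sqrt{\mu_1})$, and choose a point $\theta_0$ in each. Except with probability $e^{-u^2/2}$ per piece, $|G(\theta-\theta_0)|_v\le T$ throughout the piece. The event in the lemma then implies

$$|G\theta_0|_v\le(\sqrt Q+1)T\le(\sqrt Q+1)\|\theta_0\|.$$

A union bound gives $28$ times (A.1) for this range.

For $2^lT\le\|\theta\|\le2^{l+1}T$, use the same bound with $(2^lT,\,4^l\mu,\,\sqrt{l+1}\,u)$ in place of $(T,\mu,u)$. The prefactor grows by $(l+1)4^l$. The first term in brackets is multiplied by at most $e^{-5l/2}$. The second is multiplied by at most $\frac94\,16^{-l}$, because $\mu_2,\dots,\mu_5\ge1$. Both series in $l$ converge. ∎

**Lemma 3.** *Let $\theta_I$ be the projection of $y/\lambda$ onto $F_I\cap\{\|\theta\|\le R\}$. If $\|\theta^*\|\le R$, then*

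$$\lambda\|\theta^*-\theta_I\|^2\le\langle X^T\theta_I,\beta^*_{I^c}\rangle+\Omega(\beta_I^*)-\Omega(\beta^*).$$

*Proof.* Since $\theta^*$ belongs to the set, $\langle y/\lambda-\theta_I,\theta^*-\theta_I\rangle\le0$. Substituting $y=X\beta^*+\lambda\theta^*$ gives $\lambda\|\theta^*-\theta_I\|^2\le\langle X\beta^*,\theta_I-\theta^*\rangle$. Now use $\theta_I\in F_I$ and (2.1). ∎

If $I$ contains the support of $\beta^0$, the entire path $\theta_I$ is independent of $X_{I^c}$.

## Appendix B: Proof of Theorem 1

Both bounds use the identity

$$\int_0^\infty\log^2(1+1/t)\,dt=\int_0^\infty\frac{\log^2(1+t)}{t^2}\,dt=\frac{\pi^2}{3}.$$

**Upper bound.** We enclose $\mathcal C_m$ in an ellipsoid. Let $\ell(h)=\frac12\log(1+2/h)$, and let $H$ be the inverse of $h\mapsto\frac12\int_0^h\ell$. The function $f=\ell\circ H$ is decreasing and satisfies

$$H'=2/f,\qquad\int_0^\infty f=\frac12\int_0^\infty\ell^2=2\kappa.$$

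Put $H_i=H(i/T^2)$, $h_i=H_i-H_{i-1}$ and $\mu_i=1/H_i$. If $z=\sum_iw^i\in\mathcal C_m$, Cauchy–Schwarz gives $z_j^2\le H_j\sum_{i\le j}(w^i_j)^2/h_i$. Jensen's inequality gives

$$\frac1{h_i}\le\frac{T^4}{2}\int_{(i-1)/T^2}^{i/T^2}f.$$

Summing, we obtain

$$\sum_j\mu_jz_j^2\le\sum_i\frac1{h_i}\le\kappa T^4\qquad(z\in\mathcal C_m). \tag{B.1}$$

If $m/T^2\to\infty$, then

$$\prod_{i=2}^m(1+2\mu_i)^{-1/2}=\exp\Big(-\sum_{i=2}^mf(i/T^2)\Big)\le e^{-(2\kappa-o(1))T^2}. \tag{B.2}$$

Chernoff's bound now gives $P(T\zeta\in\mathcal C_m)\le e^{\kappa T^2-(2\kappa-o(1))T^2}$.

For later use, $\ell(h)\le(2h)^{-1/2}$ implies $H(t)\ge2t^2$, so $\mu_1\le T^4$. Also $\mu_5\to\infty$.

**Lower bound.** Put $\nu=1/T$. By (3.2), after reversing the indices, the required probability is $p_m=P(r_m=0)$ for the Markov chain

$$r_0=0,\qquad r_t=\Big(\sqrt{r_{t-1}^2+\zeta_t^2}-\nu\Big)_+.$$

The update is monotone in $r_{t-1}$. Hence $r_t$ increases stochastically with $t$, and $p_t$ is nonincreasing. Moreover,

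$$r_t^2\le r_{t-1}^2+\zeta_t^2-2\nu r_t. \tag{B.3}$$

Taking expectations gives $Er_t\le1/(2\nu)$, so $P(r_t\le1/\nu)\ge1/2$. We bound the probability of descending from $1/\nu$ to $0$.

For $0<q<1/2$, let $\vartheta(q)>0$ solve $\log(1+2\vartheta)=4q\vartheta$. This function is decreasing, tends to $0$ as $q\uparrow1/2$, and is $O(q^{-1}\log(1/q))$. Inverting it gives

$$\int_0^{1/2}2q\,\vartheta(q)\,dq=\int_0^\infty\Big(\frac{\log(1+2\vartheta)}{4\vartheta}\Big)^2d\vartheta=\kappa. \tag{B.4}$$

The walk $S_t=\sum_{i\le t}(\zeta_i^2-2q)$ has positive drift and steps at least $-1$, and $e^{-\vartheta(q)S_t}$ is a martingale. By optional stopping, the walk reaches $(-\infty,-D]$ with probability at least $e^{-\vartheta(q)(D+1)}$.

Fix $\delta\in(0,1/2)$ and let $i_0=\lfloor(\frac12-\delta)/\nu\rfloor$. We move the chain through the levels $1/\nu,\,i_0,\,i_0-1,\dots,1$. Consider a passage from at most $i'$ to at most $i$, and take $q=\nu i$. While the chain stays above $i$, (B.3) gives $r_t^2\le i'^2+S_t$. The passage is therefore complete by the time $S_t\le-(i'^2-i^2)$.

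Each exponent $\vartheta(\nu i)(i'^2-i^2+1)$ is $O_\delta(\nu^{-2})$, while $P(S_t\le0)\le e^{-c_\delta t}$ for some $c_\delta>0$. For small $\nu$, each passage is thus completed within $\lceil\nu^{-3}\rceil$ steps with probability at least

$$\tfrac12\exp\big(-\vartheta(\nu i)(i'^2-i^2+1)\big).$$

The first exponent is at most $(\vartheta(\frac12-\delta)+o(1))\nu^{-2}$. By monotonicity of $\vartheta$ and (B.4), the others sum to

$$\sum_{i<i_0}\vartheta(\nu i)(2i+2)\le\kappa\nu^{-2}+O\big(\nu^{-1}\log^2(1/\nu)\big).$$

From level $1$, the chain reaches $0$ if the next $\lceil2/\nu\rceil$ variables satisfy $|\zeta_t|\le\nu/2$. This event, and the product of the factors $\frac12$, both have size $e^{-o(\nu^{-2})}$.

The entire descent takes $O(\nu^{-4})$ steps. Hence, for some deterministic $t$, the chain started at $1/\nu$ is at $0$ at time $t$ with probability

$$p\ge\exp\big(-(\kappa+\vartheta(\tfrac12-\delta)+o(1))\nu^{-2}\big).$$

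For every $m$, monotonicity gives $p_m\ge p_{m+t}\ge p/2$. Letting $\delta\downarrow0$ completes the proof. ∎

## Appendix C: Proof of Theorem 3

**Part (a).** Fix $\alpha>0$ and put $T^2=\alpha\log J/\kappa$. At an edge, $\beta_W^*=0$ and (3.1) holds. Apply Lemma 2 with the weights of Appendix B, $Q=\kappa T^2$ and $u^2=m$. By (B.1) and (B.2), every fixed position $a$ satisfies

$$P\big(a\text{ is an edge at some }\lambda\text{ with }\alpha(\lambda)\ge\alpha\big)\le J^{-\alpha+o(1)}. \tag{C.1}$$

Take $\alpha=1+\varepsilon$ and sum over the $J$ positions. A nonzero solution without an edge has $A(\lambda)=J$.

**Localization.** By (a), parts (b) and (c) need proof only when $\alpha(\lambda)\le2$. This means $\|\theta^*\|\le R$, where $R^2=2\log J/\kappa$.

Let $I_0$ be a union of $b=J^{o(1)}$ windows covering the support of $\beta^0$, with $b\ge1$. Put $I_l=I_0+\{-lK,\dots,lK\}$, and let $\theta_l=\theta_{I_l}$ be as in Lemma 3.

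Apply Lemma 1(b) to the whole path $\theta_l$, with base point $0$, $\delta=R$ and $u=\sqrt m$. For any prescribed $l_*=O(\log J)$, we obtain w.h.p.

$$\|X_{W\setminus I_l}^T\theta_l\|\le3R\sqrt m\qquad\text{for all }\lambda,\text{ all }l\le l_*\text{ and all }m\text{-arcs }W. \tag{C.2}$$

A window is covered by at most $2K/m$ such arcs. By (2.3), the restriction of $X^T\theta_l$ to $I_l^c$ therefore has dual norm at most $\sqrt{18}\,R/\sqrt K\le1/2$.

Put $t_l=\Omega(\beta^*_{I_l^c})$. No window meets both $I_l$ and $I_{l+1}^c$, so $\Omega(\beta^*)\ge\Omega(\beta_{I_l}^*)+t_{l+1}$. Lemma 3 gives

$$0\le\lambda\|\theta^*-\theta_l\|^2\le t_l/2-t_{l+1}. \tag{C.3}$$

**Part (b).** A nonzero solution has a nonzero coefficient in $I_1$. Otherwise $t_0=t_1>0$, contradicting (C.3).

Let $\alpha$ range over the multiples of $\varepsilon/2$ in $(0,1]$, and put $L=J^{\alpha-\varepsilon/2}$. We claim that w.h.p. $A(\lambda)\ge L$ whenever $\alpha(\lambda)\ge\alpha$. This implies (b), and it is immediate if $L\le K$.

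If $L>K$, the set $I_1+\{1,\dots,\lceil L\rceil\}$ has at most $5bL$ positions. By (C.1), w.h.p. none of them is an edge at any such $\lambda$. Starting from a nonzero coefficient in $I_1$, the next $\lceil L\rceil$ windows are then all nonzero.

**Part (c).** We have $t_0\le\Omega(\beta^*)=\langle y-\lambda\theta^*,\theta^*\rangle\le\|y\|R$. For $\lambda\ge\lambda_{\max}/J$, (2.2) gives $\|y\|/\lambda\le JR$. Thus (C.3) implies

$$\|\theta^*-\theta_l\|^2\le2^{-l}JR^2.$$

Also $\|X\|_F\le NJ$ w.h.p. Since $\log N=O(\log J)$, we can fix $l_*=O(\log J)$ so that $\bar\theta=\theta_{l_*}$ satisfies

$$\|\theta^*-\bar\theta\|\le1/J,\qquad\|X^T(\theta^*-\bar\theta)\|\le1/J.$$

Put $I=I_{l_*}$. By (C.2), every $m$-arc $W\subseteq I^c$ has $\|c_W\|\le3R\sqrt m+2\eta$. It is therefore quiet, because $R^2=o(m)$.

It remains to find anchors. Condition on $y$ and $X_I$. Cut the path $\bar\theta$ into $O(mR^2/\eta^2)$ pieces with $\delta=\eta/(3\sqrt m)$, and choose a point $\hat\theta$ in each. By Lemma 1(b), w.h.p.

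$$\|X_W^T(\bar\theta-\hat\theta)\|\le\eta$$

throughout every piece, for every $m$-arc $W\subseteq I^c$. Consequently, $c_W\le|X_W^T\hat\theta|+e$ coordinatewise for some $e\ge0$ with $\|e\|\le3\eta$.

It follows that $W$ is a left anchor throughout the piece if $X_W^T\hat\theta\in(1-4\eta)\mathcal C_m$. Put $T=\|\hat\theta\|/(1-4\eta)$. By Theorem 1 and monotonicity in $T$, this event has probability at least $e^{-\kappa T^2-o(\log J)}$, uniformly over the pieces. These events are independent for disjoint arcs.

Let $L=\lceil J^{\varepsilon/4}e^{\kappa T^2}\rceil$. A stretch of $L$ features in $I^c$ contains $\lfloor L/m\rfloor$ disjoint $m$-arcs. The probability that none of them has the event above is at most $\exp(-J^{\varepsilon/4-o(1)})$. The same holds for right anchors. By a union bound, w.h.p. every such stretch contains both kinds of anchor, for every piece.

Choose $\eta$ with $(1-4\eta)^{-2}\le1+\varepsilon/8$. Since $\|\hat\theta\|^2\le\|\theta^*\|^2+1$ and $\alpha(\lambda)\le2$, we have $L=O(J^{\alpha(\lambda)+\varepsilon/2})$.

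The set $I^c$ has at most $b$ components. In each component of length at least $2L+3K$, Algorithm 1 discards all features except possibly the first and last $L$. The number of windows it keeps is therefore at most

$$|I|+b(2L+3K)\le b\big((2l_*+4)K+2L\big)\le J^\varepsilon\big(K+J^{\alpha(\lambda)}\big).\qquad∎$$

## Appendix D: Proofs of Theorem 5 and Proposition 1

**Proof of Theorem 5(a).** Let $Z$ be the union of the zero groups. Suppose that $Z\ne\emptyset$ and that some group has more than $\delta k$ nonzero coefficients. A unit translation of a group changes the fraction of it lying in $Z$ by at most $1/K$. Hence some group $B$ has a fraction $p\in[\delta,1-\delta]$ in $Z$.

*A large boundary.* Join every point of $B\cap Z$ to every point of $B\setminus Z$ by changing the coordinates in order. There are $p(1-p)K^{2d}$ paths, and each grid edge lies on at most $K^{d+1}$ of them. So at least $\delta K^{d-1}/2$ grid edges join the two sets.

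For one of the $2d$ signed coordinate directions $e$, there are therefore at least

$$m:=\lceil\delta K^{d-1}/(4d)\rceil$$

features $j\in B\cap Z$ with $j-e\in B\setminus Z$. Let $W$ be the first $m$ of them in a fixed order.

*Few zero groups meet it.* If a zero group $g$ meets $W$, then $g-e$ is not a zero group. Two groups with this property cannot be $g$ and $g+te$ with $1\le t\le K$, because

$$g+(t-1)e\subseteq g\cup(g+te)\subseteq Z.$$

The groups meeting $B$ have their corners in a box of side $2K-1$. Each line parallel to $e$ in that box contains at most two corners of such groups. Thus at most $2^dK^{d-1}$ zero groups meet $W$, and (2.1) gives

$$\beta_W^*=0,\qquad\|X_W^T\theta^*\|\le2^dK^{d-1}. \tag{D.1}$$

*Few boundaries are possible.* A group that meets $B$ does so in a box containing a corner of $B$. Hence $B\cap Z$ is a union of $2^d$ sets, each a down-set for the coordinate order based at one corner.

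Each two-dimensional slice of a down-set has at most $\binom{2K}{K}\le4^K$ possibilities. So there are at most $4^{K^{d-1}}$ down-sets. The number of possible sets $W$ is at most

$$2dJ\cdot4^{2^dK^{d-1}}\le e^{C_1m},$$

for a constant $C_1=C_1(d,\delta)\ge1$.

For each possible $W$, apply Lemma 2 with

$$\mu_i=\mu,\qquad Q=m,\qquad u^2=4C_1m,\qquad T^2=\mu\,4^dK^{2d-2}/m.$$

For a sufficiently large constant $\mu$, the probability that (D.1) holds at some $\lambda$ with $\|\theta^*\|\ge T$ is $O(me^{-2C_1m})$. Since $T^2=O(K^{d-1})$, a union bound proves (a).

**Proof of Theorem 5(b).** Use Lemma 3 with $R^2=K^{d-1}/(72d)$, and put $z=X^T\theta_I$. Let $\partial g$ be the set of at most $2dK^{d-1}$ features on the faces of $g$. By Lemma 1(b), w.h.p.

$$\|z_{\partial g\setminus I}\|\le3R\sqrt{2dK^{d-1}}=K^{d-1}/2\qquad\text{for all }g\text{ and }\lambda.$$

Every $j\notin I$ has a coordinate outside the corresponding side of $I$. One of the two arcs of length $K$ with that coordinate as an endpoint avoids this side. Hence $j$ lies on a face of $K^{d-1}$ groups that are disjoint from $I$.

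Split $z_j$ equally among these groups. Each group receives a vector of norm at most $1/2$. With $\Sigma=\sum_{g\cap I=\emptyset}\|\beta_g^*\|$, we get

$$\langle z,\beta^*_{I^c}\rangle\le\Sigma/2,\qquad\Omega(\beta^*)-\Omega(\beta_I^*)\ge\Sigma.$$

Lemma 3 forces $\Sigma=0$. The groups disjoint from $I$ cover $I^c$, which proves (b). ∎

**Proof of Proposition 1.** We follow the cone argument of Negahban et al. (2012). By (2.3), w.h.p. $\Omega^*(\sigma X^T\xi)\le\lambda/2$.

Put $\Delta=\beta^*-\beta^0$. Write $\Omega=\Omega_{\rm in}+\Omega_{\rm out}$, according to whether a group meets the support of $\beta^0$. Comparing the objective at $\beta^*$ and at $\beta^0$ gives

$$\|X\Delta\|^2\le\lambda\big(3\Omega_{\rm in}(\Delta)-\Omega_{\rm out}(\Delta)\big).$$

At most $2^dbk$ groups meet the support. By Cauchy–Schwarz,

$$\Omega(\Delta)\le4\Omega_{\rm in}(\Delta)\le2^{d/2+2}k\sqrt b\,\|\Delta\|.$$

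By (2.3), $E\,\Omega^*(\zeta)=O(k^{-1/2})$ for a standard Gaussian vector $\zeta$. The unit vectors $v$ with $\Omega(v)\le2^{d/2+2}k\sqrt b$ therefore have Gaussian width $w=O(\sqrt{bk})$.

Gordon's theorem (1988) states that on a set of unit vectors of width $w$, we have $\min\|Xv\|\ge\sqrt{N-1}-w-u$ with probability at least $1-e^{-u^2/2}$. For $N\ge Cbk$, this gives $\|X\Delta\|^2\ge N\|\Delta\|^2/4$ w.h.p. Hence

$$\|\Delta\|=O\big(\lambda k\sqrt b/N\big)=O\big(\sigma\sqrt{bk/N}\big).\qquad∎$$
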